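# Tight Last-Iterate Rates for Stochastic Generalized Frank-Wolfe with Constant Stepsizes in Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the worst-case last-iterate rate of the stochastic generalized Frank-Wolfe algorithm of Chen and Mazumdar for smooth monotone variational inequalities with bounded-variance noise. The two stepsizes and the temperature are constant, but may be tuned to the horizon $T$. With the operator estimate on the faster timescale, Chen and Mazumdar obtained an $\tilde{\mathcal O}(T^{-1/6})$ rate, which they expected to be loose. We show that it is tight under their assumptions. On a regular polygon whose number of sides grows with $T$, and with an exactly or nearly Euclidean regularizer, every such tuning has expected gap $\tilde\Omega(T^{-1/6})$ on some affine problem with bounded noise. On any fixed compact convex set of dimension at least two, the best regularizer improves the rate to exactly $\tilde\Theta(T^{-1/5})$. If the order of the timescales is also free, the rate on such a set is $\tilde\Theta(T^{-1/4})$ for every bounded strongly convex regularizer. The lower bounds use state-dependent noise and worst-case initialization.

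## 1 Introduction

Given a compact convex set $\mathcal X\subseteq\mathbb R^d$ and a monotone operator $F$, the monotone variational inequality (MVI) problem asks for a zero in $\mathcal X$ of

$$\mathrm{Gap}(x)=\max_{s\in\mathcal X}\,(x-s)^\top F(x).$$

For the case where $F$ is observed with noise, Chen and Mazumdar [1] proposed a generalized Frank-Wolfe (FW) algorithm. It averages the observations with a stepsize $\beta$, computes a regularized best response to the average, and moves toward that response with a stepsize $\alpha\ll\beta$. They bounded the expected gap of the last iterate by $\tilde{\mathcal O}(T^{-1/6})$. The same estimator gives an $\mathcal O(T^{-1/3})$ rate in convex minimization [2], so they suspected that their exponent was an artifact of the analysis [1, Section 5].

In this paper, we find how far the exponent can be raised. In a rotational problem, the nonlinear response can turn zero-mean noise into a steady push away from the solution. The size of this push depends on the smoothness of the response and on the order of the timescales, which leads to three different exponents.

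### 1.1 Related Literature

**Stochastic MVI Problems.** Regularized gradient methods attain an $\mathcal O(T^{-1/4})$ last-iterate gap when the horizon is known [3, 4], and Kim and Alacaoglu [5] obtain this rate without knowing it. Multi-loop methods reach an $\tilde{\mathcal O}(T^{-1/2})$ residual [6, 7]. Our lower bounds therefore concern the algorithm of [1], and not the problem class. We know of no earlier lower bound for that algorithm, and of no earlier improvement of its rate.

**Frank-Wolfe Methods and Lower Bounds.** Hough [8] proves convergence of deterministic, unregularized FW in MVI problems. Abernethy, Lazarsfeld, and Wibisono [9] show that fictitious play can converge at arbitrarily slow polynomial rates. Golowich et al. [10] prove last-iterate lower bounds for a class of linear iterations. These results do not cover a nonlinear response to a noisy average.

**Techniques.** Bailey and Piliouras [11] use the conjugate of the regularizer as an energy that grows along planar trajectories. Our inequality (1) is a variant of the be-the-leader argument [12]. Rescaled Bernoulli oracles are standard in lower bounds [13], and skewed noise is known to bias sign-based updates [14]. We also use Hajek's exponential drift argument [15], the Fenchel coupling [16], and Gaussian smoothing of a conjugate [17].

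### 1.2 Our Contributions

The table gives the worst-case expected gap under the best constant tuning, up to constant factors, on sets of dimension at least two.

| Stepsizes | Set and regularizer | Lower bound | Upper bound |
|---|---|---|---|
| $\alpha\le\beta$ | worst case, depending on $T$ | $T^{-1/6}/\log T$ (Theorem 5.1) | $(\log T/T)^{1/6}$ [1] |
| $\alpha\le\beta$ | fixed set, best regularizer | $T^{-1/5}$ (Theorem 4.1) | $(\log T/T)^{1/5}$ (Theorem 4.2) |
| unrestricted | both fixed and arbitrary | $T^{-1/4}$ (Theorem 3.1) | $(\log T/T)^{1/4}$ (Theorem 3.1) |

Our contributions are the three lower bounds and the middle upper bound. The last upper bound is a standard dual averaging argument, included to show tightness. In particular, no regularizer and no constant tuning recovers the $T^{-1/3}$ rate of convex minimization.

## 2 Problem Formulation

Throughout, $\|\cdot\|$ is the Euclidean norm and $\Lambda=\log T$. A *regularizer* is a lower semicontinuous, $\sigma_f$-strongly convex function $f:\mathcal X\to[0,\bar f]$ with minimum zero. Its response map

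$$S(u)=\arg\min_{s\in\mathcal X}\{u^\top s+f(s)\}$$

is $1/\sigma_f$-Lipschitz. Condition 4.1 of [1] also asks that $f$ be continuously differentiable, with a gradient that blows up at the boundary. We allow this but do not require it.

---

**Algorithm 1** Stochastic Generalized Frank-Wolfe [1, Algorithm 3]

1. **Input:** $T$, stepsizes $\alpha,\beta\in(0,1]$, temperature $\tau>0$, and $x_0,y_0$
2. **for** $t=0,\dots,T-1$ **do**
3. $\quad y_{t+1}=(1-\beta)y_t+\beta G_t$, where $G_t=F(x_t)+z_t$
4. $\quad s_t=S(y_{t+1}/\tau)$
5. $\quad x_{t+1}=(1-\alpha)x_t+\alpha s_t$

---

We use the assumptions of [1], with normalized constants.

**Assumption 2.1.** On $\mathcal X$, the operator $F$ is monotone and $\|F\|\le2$. Its Jacobian $\mathrm DF$ is $1$-Lipschitz and has norm at most $1$.

**Assumption 2.2.** Conditionally on the past, $z_t$ has mean zero and second moment at most $1$. The initialization satisfies $x_0\in\mathcal X$ and $\|y_0\|\le1$.

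Given $\mathcal X,f,\alpha,\beta,\tau$, let $\mathcal E_T$ be the supremum of $\mathbb E[\mathrm{Gap}(x_T)]$ over all instances $(F,\{z_t\},x_0,y_0)$ satisfying these assumptions. All our lower bounds hold when the supremum is restricted to *simple* instances. In these, $F$ is affine and $z_t$ is a fixed function of $x_t$ and an i.i.d. variable $\xi_t$.

Write $\phi=\tau f$, $\ell(y,s)=-y^\top s-\phi(s)$, and $\psi(y)=\max_{s\in\mathcal X}\ell(y,s)$. Set $s_{-1}=S(y_0/\tau)$, so that $s_{t-1}$ maximizes $\ell(y_t,\cdot)$ for all $t\ge0$. Since $\beta\,\ell(G_t,\cdot)=\ell(y_{t+1},\cdot)-(1-\beta)\ell(y_t,\cdot)$, we have

$$\ell(G_t,s_t)\ge\ell(G_t,s_{t-1}).\tag{1}$$

Call $\mathcal X$ *normalized* if it is planar and lies between the discs of radii $1/2$ and $1$ about the origin. In this case $\psi$ is $1$-Lipschitz and $\psi(0)=0$.

**Lemma 2.1.** *Every $\mathcal X$ of dimension at least two has a constant $\kappa_{\mathcal X}>0$ with the following property. Fix $T,\alpha,\beta$. If simple instances give $\mathcal E_T\ge\epsilon$ for all normalized sets, regularizers, and temperatures, then they give $\mathcal E_T\ge\kappa_{\mathcal X}\epsilon$ for all regularizers and temperatures on $\mathcal X$.*

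**Lemma 2.2.** *If $\mathcal X$ is normalized and $\mathcal E_T\le\epsilon$ with $\epsilon\in(0,1/4]$, then:*

1. *$\psi(y)\ge\|y\|/4-8\epsilon$ for all $y$, and $\phi(s)\le8\epsilon$ whenever $\|s\|\le1/4$;*
2. *$\beta\le64\epsilon$;*
3. *$(1-\alpha)^T\le\epsilon$.*

Both lemmas are proved in Appendix A. In the plane, $J$ denotes counterclockwise rotation by $\pi/2$, and $u\times v=(Ju)^\top v$. Our main example is $F(x)=Jx$. On a normalized set it satisfies

$$\mathrm{Gap}(x)=\max_{s\in\mathcal X}\ s\times x\ \ge\ \|x\|/2.$$

## 3 Warm-Up: Unrestricted Stepsizes

We begin with a limit that holds for either order of the timescales.

**Theorem 3.1.** *Let $\mathcal X$ have dimension at least two, and let $f$ be any regularizer.*

1. *For all $T\ge1$ and all $\alpha,\beta,\tau$, we have $\mathcal E_T\ge2^{-15}\kappa_{\mathcal X}T^{-1/4}$.*
2. *For $T\ge3$, the tuning $\alpha=1$, $\beta=\Lambda/T$, $\tau=\beta^{1/4}$ gives $\mathcal E_T\le C(\Lambda/T)^{1/4}$, where $C$ depends only on $\mathcal X$ and $f$.*

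Appendix B contains the proof. For the lower bound, an unbiased oracle can show a bias of order $T^{-1/2}$ throughout the run, compensating for it on an event that rarely occurs. A bias of order $r^2$ is enough to drive the iterate to distance $r$ from the solution.

**Corollary 3.1.1.** *In the setting of Theorem 3.1, the iteration complexity of achieving $\mathcal E_T\le\epsilon$ under the best constant tuning is $\tilde\Theta(\epsilon^{-4})$.*

The tuning in part 2 reverses the timescales analyzed in [1]. The next two sections show that this reversal is necessary.

## 4 The Best Regularizer for a Fast Estimator

Suppose now that $\alpha\le\beta$, and write $h=\alpha/\beta$. The estimate lags behind the iterate by a distance of order $h$. Even without noise, this lag forces a separation of the timescales.

**Lemma 4.1.** *There is an absolute constant $T_0$ such that, if $\mathcal X$ is normalized, $T\ge T_0$, $\alpha\le\beta$, and $\mathcal E_T\le\epsilon\le T^{-1/6}$, then*

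$$\alpha\ge\frac{\Lambda}{12T}\qquad\text{and}\qquad h\le10^{10}\epsilon^2.$$

Once the timescales are separated, an outlier is forgotten before it can move the iterate far. The oracle can then compensate more often and sustain a larger bias.

**Theorem 4.1.** *There are absolute constants $c>0$ and $T_0$ such that, for every $\mathcal X$ of dimension at least two, every regularizer, every $T\ge T_0$, and every tuning with $\alpha\le\beta$,*

$$\mathcal E_T\ge c\,\kappa_{\mathcal X}T^{-1/5}.$$

The constant does not depend on $f$, so the regularizer may also be tuned to $T$. The bound is attained under the following condition.

**Condition 4.1.** The response map $S$ has a Lipschitz Jacobian.

Negative entropy on a product of simplices satisfies this condition, since its response is a blockwise softmax.

Every $\mathcal X$ admits such a regularizer. Let $g_0(u)=\max_{s\in\mathcal X}\{u^\top s-\|s\|^2/2\}$ and $g(u)=\mathbb E[g_0(u+\zeta)]$, with $\zeta$ standard Gaussian. Then $g$ is convex and $1$-smooth, and $g_0\le g\le g_0+d/2$. Its conjugate $g^*$ is therefore $1$-strongly convex, bounded on $\mathcal X$, and infinite elsewhere. The response of $f=g^*-\min g^*$ is $\mathbb E[\Pi_{\mathcal X}(\zeta-u)]$, where $\Pi_{\mathcal X}$ is the projection. This Gaussian convolution of a bounded map has bounded second derivatives.

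**Theorem 4.2.** *Let $\beta\le\tau^2\le1$. Then*

$$\mathcal E_T\le C\left((1-\alpha)^T+\tau+\frac{\alpha}{\beta\tau}+\eta\right),\qquad \eta=\begin{cases}\sqrt\beta/\tau&\text{for any regularizer},\\ \beta/\tau^2&\text{under Condition 4.1}.\end{cases}$$

*Here $C$ depends only on $\max_{x\in\mathcal X}\|x\|$, $\sigma_f$, $\bar f$, and, in the second case, the Lipschitz constant of $\mathrm DS$.*

The proofs for this section are in Appendix C. Take $\alpha=\Lambda/T$. In the first case, $\beta=\alpha^{2/3}$ and $\tau=\alpha^{1/6}$ recover the rate of [1]. In the second, $\beta=\alpha^{3/5}$ and $\tau=\alpha^{1/5}$ give $\mathcal O((\Lambda/T)^{1/5})$.

**Corollary 4.2.1.** *On a fixed set of dimension at least two, under Condition 4.1, the best constant tuning with $\alpha\le\beta$ has iteration complexity $\tilde\Theta(\epsilon^{-5})$.*

## 5 Tightness of the Exponent 1/6

Without Condition 4.1, the slower rate does occur.

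**Theorem 5.1.** *For all sufficiently large $T$, the following holds. Let $\mathcal X$ be a regular polygon with $N=\lfloor T^{1/6}\Lambda^{-7/4}\rfloor$ vertices on the unit circle. Let $f$ be any regularizer with $|f(s)-\|s\|^2/2|\le1/T$ on $\mathcal X$. Then every tuning with $\alpha\le\beta$ satisfies*

$$\mathcal E_T\ge\frac{T^{-1/6}}{\log T},$$

*even when the supremum is restricted to simple instances with $\|z_t\|\le1$.*

We sketch the proof in Section 6 and give it in full in Appendix D. The set and the regularizer are fixed before the tuning is chosen.

The theorem includes regularizers that meet the boundary requirement of [1]. Let $l_j(s)$ be the distance from $s$ to the line through edge $j$, and let $Q=\sum_jl_j\log l_j$. Adding a small enough positive multiple of $Q(s)-Q(0)$ to $\|s\|^2/2$ gives such a regularizer, with $\sigma_f=1$ and $\bar f\le1$. Thus all the problem parameters in [1, Theorem 5.1] are controlled by absolute constants.

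**Corollary 5.1.1.** *Under the assumptions of [1, Theorem 5.1], no constant tuning with $\alpha\le\beta$ guarantees an expected gap of $CT^{-\theta}$ with $\theta>1/6$ and $C$ depending only on the problem parameters of that theorem.*

## 6 Proof Sketch of Theorem 5.1

Let $r=T^{-1/6}$, and ignore logarithms. Suppose a tuning achieves a gap well below $r$. Lemmas 2.2 and 4.1 give $\tau\ll r$, $\alpha/\beta\ll r^2$, and $\alpha\gtrsim r^6$. Hence $\beta\gg r^4$, and bounded noise can make the estimate fluctuate by $\nu\gg r^2$.

For $F(x)=Jx$, an iterate at radius $r$ circles the origin. The response is usually a vertex, and it switches to the next vertex whenever the iterate crosses one of $N$ rays. Consecutive rays make an angle $\omega=2\pi/N$.

We turn on the noise in a strip of width $\nu$ just past each ray. There, a forward fluctuation of the estimate leaves the response unchanged. A backward fluctuation restores the previous vertex, which points slightly outward. Each ray therefore adds about $\nu\omega$ to the gap. The contraction of FW removes only about $r^2\omega$ between rays, so the gap stays above $r$.

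## 7 Conclusion

With constant parameters, the exponent $1/6$ of [1] is sharp in the generality in which it was stated. A smooth response raises it to $1/5$, reversing the timescales raises it to $1/4$, and both improvements are sharp. Our lower bounds do not cover time-varying parameters, or noise whose law is independent of the state. We also do not know whether the exponent $1/6$ is attained on a single set that does not depend on $T$.

# Appendices

## A Proof of All Technical Results in Section 2

### A.1 Proof of Lemma 2.1

Apply John's theorem to a two-dimensional linear image of $\mathcal X$. This gives an affine map $P$, with linear part $A$, such that $P\mathcal X$ is normalized. The function $f'(u)=\min\{f(s):s\in\mathcal X,\ Ps=u\}$ is a regularizer on $P\mathcal X$, with modulus $\sigma_f/\|A\|^2$.

Let $\kappa=\kappa_{\mathcal X}=\max(1,\|A\|)^{-2}$. Lift a simple planar instance $(F',\{z'_t\},x_0',y_0')$ by setting

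$$F(x)=\kappa A^\top F'(Px),\qquad z_t=\kappa A^\top z'_t,\qquad y_0=\kappa A^\top y'_0,$$

and choosing $x_0\in\mathcal X$ with $Px_0=x_0'$. The lifted instance is simple and satisfies both assumptions. By induction, $y_t=\kappa A^\top y'_t$ and $Px_t=x_t'$, where the planar run uses $f'$ and temperature $\tau/\kappa$. The lifted gap is $\kappa$ times the planar gap. $\square$

### A.2 Proof of Lemma 2.2

(1) For a unit vector $e$, take $F\equiv y_0=4\epsilon e$, no noise, and $x_0=\bar s:=S(y_0/\tau)$. The run is stationary, so $\epsilon\ge4\epsilon(e^\top\bar s+1/2)$. Thus $e^\top\bar s\le-1/4$. Comparing $\bar s$ with the minimizer of $\phi$ gives $\phi(\bar s)\le8\epsilon$. Therefore $\psi(\lambda e)\ge\lambda/4-8\epsilon$ for all $\lambda\ge0$. The second claim follows from $\phi(s)=\sup_y\{-y^\top s-\psi(y)\}$.

(2) Suppose $\beta>64\epsilon$. Take $F\equiv y_0=\beta e_1/2$, $x_0=0$, and $z_t=\xi_te_1$ with fair signs $\xi_t$. With probability at least $1/4$, we have $\xi_t=-1$ and the weighted sum of the earlier signs is nonpositive. Then $y_{t+1}=-\lambda e_1$ with $\lambda\ge\beta/2$.

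On this event, part (1) gives $\lambda e_1^\top s_t\ge\psi(y_{t+1})>0$, so $\mathrm{Gap}(s_t)\ge\beta/4$. Also $\mathrm{Gap}(x_0)\ge\beta/4$. The gap is affine and nonnegative, so $\mathbb E[\mathrm{Gap}(x_T)]\ge\beta/16>\epsilon$, a contradiction.

(3) Take $F\equiv e_1$, no noise, and $x_0=e_1/2$. Then $\mathrm{Gap}(x_0)\ge1$ and $\mathrm{Gap}(x_{t+1})\ge(1-\alpha)\mathrm{Gap}(x_t)$. $\square$

## B Proof of Theorem 3.1

### B.1 The Lower Bound

By Lemma 2.1, we may assume that $\mathcal X$ is normalized. Suppose $\mathcal E_T\le\epsilon:=2^{-15}T^{-1/4}$. Set $r=512\epsilon$ and $\mu=64r=T^{-1/4}$.

**Centering.** Let $\bar s$ maximize the continuous function $\phi(s)-r\|s\|^2$ over $\|s\|\le1/4$. The maximum is nonnegative, so Lemma 2.2 gives $\|\bar s\|\le1/8$. Put $g=2r\bar s$ and

$$\tilde\phi(u)=\phi(\bar s+u)-\phi(\bar s)-g^\top u.$$

Maximality gives $\tilde\phi(u)\le r\|u\|^2$ for $\|u\|\le1/8$. Every subgradient of $\phi$ at $\bar s$ must therefore equal $g$, and so $\tilde\phi\ge0$.

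Take $F(x)=J(x-\bar s)-g$. Its zero $x^*$ satisfies $\|x^*-\bar s\|\le r/4$ and $\|x^*\|\le1/4$. Hence

$$\mathrm{Gap}(x)\ge\|x-x^*\|/4\ge3r/16\qquad\text{whenever }\|x-\bar s\|\ge r.\tag{2}$$

The variables $x_t-\bar s$, $s_t-\bar s$, and $y_t+g$ follow Algorithm 1 with operator $J$ and with $\tilde\phi$ in place of $\phi$. We use these variables from now on and keep the original symbols.

For $\|y\|\le2r$, the test point $-y/(16r)$ gives $\psi(y)\ge\|y\|^2/(32r)$. If $s$ maximizes $\ell(y,\cdot)$, then $\psi(y)+\phi(s)\le\|y\|\|s\|$. It follows that $\|y\|\le32r\|s\|$, and thus $\psi(y)+\phi(s)\le\mu\|s\|^2/2$. In particular,

$$\mu\|s\|^2-\phi(s)\ge2\psi(y).\tag{3}$$

**An escaping trajectory.** Consider the deterministic run with $G_t=(J-\mu I)x_t$, started from $0<\|x_0\|<r$ and $y_0=G_0$. Suppose $\|x_t\|<r$ for all $t$. Then $\|y_t\|\le2r$ for all $t$.

Write $U_t=\ell(G_t,s_{t-1})$ and $\psi_t=\psi(y_t)$. By (1) and (3),

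$$\begin{aligned}\psi_{t+1}&\ge\ell(y_{t+1},s_{t-1})=(1-\beta)\psi_t+\beta U_t,\\ U_{t+1}&=(1-\alpha)\ell(G_t,s_t)+\alpha(\mu\|s_t\|^2-\phi(s_t))\ge(1-\alpha)U_t+2\alpha\psi_{t+1}.\end{aligned}$$

Both sequences are bounded, and by induction both are at least $U_0=\psi_0>0$. Taking lower limits gives $\liminf\psi_t\ge\liminf U_t\ge2\liminf\psi_t$, which is impossible.

Thus there is a first time $t^*$ with $\|x_{t^*}\|\ge r$. The update is continuous and fixes $(0,0)$, so $t^*\ge T$ when $x_0$ is small enough. We use the state at time $t^*-T$ as the initialization. In the original variables it has $\|y_0\|\le9r/4\le1$.

**The oracle.** Let $\xi_t$ be Bernoulli with mean $p=1/(2T)$, and set

$$z_t=(\xi_t/p-1)\,\mu x_t\,\mathbf 1\{\|x_t\|<r\}.$$

This noise has mean zero and second moment at most $\mu^2r^2/p\le1$. With probability at least $1/2$, all of $\xi_0,\dots,\xi_{T-1}$ vanish and the run follows the escaping trajectory. By (2), the expected gap is at least $3r/32>\epsilon$, a contradiction. $\square$

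### B.2 The Upper Bound

Brouwer's theorem gives a point $\bar x=S(F(\bar x)/\tau)$, and $\mathrm{Gap}(\bar x)\le\tau\bar f$. Since $\alpha=1$, we have $x_t=-\nabla\psi(y_t)$ for $t\ge1$. Strong convexity gives

$$W_t:=\psi(y_t)+y_t^\top\bar x+\phi(\bar x)\ge\frac{\tau\sigma_f}{2}\|x_t-\bar x\|^2.$$

As $\psi$ is $1/(\tau\sigma_f)$-smooth,

$$W_{t+1}\le W_t+\beta(G_t-y_t)^\top(\bar x-x_t)+\frac{\beta^2}{2\tau\sigma_f}\|G_t-y_t\|^2.$$

We have $y_t^\top(\bar x-x_t)=W_t+\phi(x_t)-\phi(\bar x)$. Monotonicity and the definition of $\bar x$ give $F(x_t)^\top(\bar x-x_t)\le\phi(x_t)-\phi(\bar x)$. Also $\mathbb E\|G_t-y_t\|^2\le C$, since $y_t$ averages $y_0$ and earlier samples. Therefore

$$\mathbb E[W_{t+1}]\le(1-\beta)\mathbb E[W_t]+C\beta^2/\tau.$$

With $\mathbb E[W_1]\le C$ and the stated tuning, this yields $\mathbb E\|x_T-\bar x\|^2\le C\beta/\tau^2=C\tau^2$. The gap is Lipschitz, so $\mathbb E[\mathrm{Gap}(x_T)]\le C\tau$. $\square$

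## C Proof of All Technical Results in Section 4

### C.1 Proof of Lemma 4.1

For large $T$, Lemma 2.2 gives $\alpha\le\beta\le1/100$ and $e^{-2\alpha T}\le(1-\alpha)^T\le T^{-1/6}$. This proves the first claim.

Put $q=(1-\alpha)(1-\beta)$, $\gamma=1-q\in[\beta,2\beta]$, $k=\alpha/\gamma\le1$, and $a=32\epsilon$. Since $h\le2k$, it suffices to rule out

$$k\ge4\cdot10^6a^2.\tag{4}$$

**Dynamics.** Take $F(x)=Jx$ without noise. Write $y_t=Jw_t$, $m_t=(x_t-w_t)/k$, and $p_t=s_t-w_{t+1}$. The algorithm becomes

$$w_{t+1}=w_t+\beta k\,m_t,\qquad m_{t+1}=qm_t+\gamma p_t.$$

Start from $w_0=e_1/2$ and $x_0=(1-k)w_0+ks_{-1}$. Then $w_t\in\mathcal X$ and $\|m_t\|,\|p_t\|\le2$ for all $t$.

Define $\psi_t=\psi(Jw_t)$, $M_t=m_t\times w_t=m_t\times w_{t+1}$, and $K_t=p_t\times m_t$, with $K_{-1}=0$. Lemma 2.2 gives $\psi_t\le\|w_t\|\le4\psi_t+a$. Direct substitution shows that

$$M_0\ge\psi_0,\qquad M_{t+1}=qM_t+\gamma\,s_t\times w_{t+1}\ge qM_t+\gamma\psi_{t+1},\tag{5}$$

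and that

$$s_{t-1}\times m_t=qK_{t-1}-M_t,\qquad s_t\times m_t=K_t-M_t.$$

Optimality of $s_t$ and $s_{t-1}$ gives $(s_t-s_{t-1})\times(w_{t+1}-w_t)\ge0$. Hence $K_t\ge qK_{t-1}\ge0$. Using $s_{t-1}$ as a test point in $\psi_{t+1}$ gives

$$\psi_{t+1}\ge\psi_t+\beta k\,(qK_{t-1}-M_t).\tag{6}$$

**The energy stays above $a$.** For large $T$ we have $\psi_0>2a$. Suppose that $t_2$ is the first time with $\psi_{t_2}<a$, and let $t_1-1$ be the last earlier time with $\psi_{t_1-1}>2a$. Since $M_t\le10\psi_t$ whenever $\psi_t\ge a$, inequality (6) gives $\psi_{t_1}\ge1.8a$.

For $t_1\le t<t_2$, we have $\|w_t\|\le9a$. By (5), we then have $a\le M_t\le18a$ and $\|m_t\|\ge1/9$. Let $\Sigma=\beta k(t_2-t_1)$. Summing (6),

$$-0.8a\ge\psi_{t_2}-\psi_{t_1}\ge\beta kq\sum_{t=t_1}^{t_2-2}K_t-18a\Sigma.\tag{7}$$

In particular, $\Sigma\ge1/25$ and $t_2-t_1\ge4$.

Let $t_1\le t\le t_2-2$. Since $w_{t+1}\times w_t=\beta kM_t$, the vector $w_t$ turns clockwise by an angle in $[\beta k/(81a),\pi)$. Next, $m_{t+1}\times m_t=\gamma K_t\ge0$ and $\|m_{t+1}-m_t\|\le4\gamma<1/9$. So $m_t$ turns clockwise by an angle $\vartheta_t\in[0,\pi/2)$, and

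$$\gamma K_t\ge\sin(\vartheta_t)/81\ge\vartheta_t/162.$$

The clockwise angle from $w_t$ to $m_t$ stays in $(0,\pi)$, because $M_t>0$. The total turns of the two vectors therefore differ by less than $\pi$. Since $a$ is small for large $T$,

$$\sum_{t=t_1}^{t_2-2}\vartheta_t\ge\frac{\Sigma}{162a}-\pi\ge\frac{\Sigma}{324a}.$$

As $\beta q/\gamma\ge1/4$, the right side of (7) is at least $\Sigma\,[k/(209952a)-18a]$. This is positive by (4), a contradiction.

**The gap.** We now have $\|w_T\|\ge a$ and $M_T\ge a$. If $\|w_T\|\ge4k$, then $\|x_T\|\ge\|w_T\|-2k\ge a/2$. Otherwise, $x_T\times w_T=kM_T$ gives $\|x_T\|\ge a/4$. In both cases $\mathrm{Gap}(x_T)\ge a/8>\epsilon$. Thus (4) is impossible. $\square$

### C.2 Proof of Theorem 4.1

By Lemma 2.1, we may assume that $\mathcal X$ is normalized. Suppose $\mathcal E_T\le\epsilon:=cT^{-1/5}$. Set $r=32\epsilon$, $b=10^5r^2$, and $p=b^2$. The constants in $\mathcal O(\cdot)$ below are absolute and independent of $c$, and $T$ is large given $c$. Lemma 4.1 gives $\Lambda/(12T)\le\alpha\le h=\mathcal O(r^2)$.

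Write $\hat x=x/\|x\|$, with $\hat0=0$. Take $F(x)=Jx$, $x_0=e_1/2$, $y_0=Jx_0$, and

$$z_t=(\xi_t/p-1)\,b\,\hat x_t,\qquad\xi_t\sim\mathrm{Bernoulli}(p).$$

This noise satisfies Assumption 2.2. Call $t$ an *outlier* if $\xi_t=1$. Define

$$\Psi(x)=\psi(Jx),\qquad U_t=\ell(Jx_t-b\hat x_t,\,s_{t-1}).$$

Lemma 2.2 gives $\Psi(x)\le\|x\|\le4\Psi(x)+r$.

**Quiet steps.** Let $n_0=\lceil\Lambda/\beta\rceil$. A time $t$ is *quiet* if $[t-n_0,t)$ contains no outlier. A step is quiet if both of its endpoints are quiet.

The error $\delta_t=y_t-Jx_t$ obeys $\delta_{t+1}=(1-\beta)\delta_t+\beta z_t-J(x_{t+1}-x_t)$. At a quiet time, therefore,

$$\|\delta_t\|\le2h+b+\frac1{Tb}=\mathcal O(r^2),\qquad|U_t-\Psi(x_t)|\le2\|\delta_t\|+b=\mathcal O(r^2).\tag{8}$$

Consider a quiet step from $t$ with $r\le\Psi(x_t)\le2r$. Then $r\le\|x_t\|\le9r$, and $s_t\times x_t\ge\psi(y_{t+1})-\mathcal O(r^2)\ge r/2$. Along $x(\lambda)=(1-\lambda)x_t+\lambda s_t$, for $0\le\lambda\le\alpha$,

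$$\frac{d}{d\lambda}\,s_t^\top\hat x(\lambda)=\frac{(1-\lambda)(s_t\times x_t)^2}{\|x(\lambda)\|^3}\ge\frac1{8000r}.$$

Since $G_t=Jx_t-b\hat x_t$ on this step, inequality (1) gives

$$U_{t+1}-U_t\ge-\alpha\,s_t\times x_t+b\,s_t^\top(\hat x_{t+1}-\hat x_t)\ge-9\alpha r+\frac{\alpha b}{8000r}\ge\alpha r.\tag{9}$$

**Counting outliers.** The number $N_I$ of outliers in an interval $I$ satisfies $\mathbb E[e^{N_I}]\le e^{2p|I|}$. By Markov's inequality and a union bound, with probability at least $1-1/T$, every interval $I\subseteq[0,T)$ has $N_I\le2p|I|+3\Lambda$. We work on this event.

Note that $\Psi(x_0)>2r$. Suppose $t_2\le T$ is the first time with $\Psi(x_{t_2})<r$, and let $t_1-1$ be the last earlier time with $\Psi(x_{t_1-1})>2r$. Then

$$\Psi(x_{t_2})-\Psi(x_{t_1})\le-r+2\alpha.\tag{10}$$

Put $n=t_2-t_1$. Since $1/\beta=h/\alpha$, we have $pn_0=\mathcal O(r^6T+r^4)=o(1)$. So $[t_1-n_0,t_2)$ contains $K\le2pn+4\Lambda$ outliers.

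At most $K(n_0+1)$ of the $n$ steps are not quiet, and each of these lowers $\Psi$ by at most $2\alpha$. The quiet steps form at most $K+1$ runs. Apply (9) along each run and (8) at its ends. Since $\alpha(n_0+1)=\mathcal O(r^2\Lambda)$, we obtain

$$\Psi(x_{t_2})-\Psi(x_{t_1})\ge\alpha rn-\mathcal O(r^2\Lambda)(K+1)\ge rn\left(\alpha-\mathcal O(r^5\Lambda)\right)-\mathcal O(r^2\Lambda^2).$$

We have $\alpha\ge\Lambda/(12T)$ and $r^5=(32c)^5/T$. The first term on the right is thus nonnegative when $c$ is a small absolute constant. The second is $o(r)$, which contradicts (10).

Hence $\|x_T\|\ge r$ on the event above. The expected gap is at least $(1-1/T)r/2>\epsilon$, a contradiction. $\square$

### C.3 Proof of Theorem 4.2

We use the Lyapunov function of [1], $V(x)=x^\top F(x)+\psi(F(x))$. It satisfies $\mathrm{Gap}-\tau\bar f\le V\le\mathrm{Gap}$. With $s^\circ(x)=S(F(x)/\tau)$,

$$\nabla V(x)=F(x)+\mathrm DF(x)^\top(x-s^\circ(x)).$$

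This gradient is bounded by $C$ and is $C/\tau$-Lipschitz. Monotonicity and $f\ge0$ give $\nabla V(x)^\top(s^\circ(x)-x)\le-V(x)$. Hence

$$V(x_{t+1})\le(1-\alpha)V(x_t)+\alpha\Delta_t+C\alpha^2/\tau,\qquad\Delta_t=\nabla V(x_t)^\top(s_t-s^\circ(x_t)).\tag{11}$$

Write $y_{t+1}=F(x_t)+n_t+\delta_t$, where $n_t=\beta\sum_{i\le t}(1-\beta)^{t-i}z_i$. Then $\mathbb E\|n_t\|^2\le\beta$. Also $\delta_t=(1-\beta)(\delta_{t-1}+F(x_{t-1})-F(x_t))$ for $t\ge1$, so

$$\|\delta_t\|\le C\left((1-\beta)^t+\alpha/\beta\right).$$

For any regularizer, $\Delta_t\le C(\|\delta_t\|+\|n_t\|)/\tau$.

Under Condition 4.1, Taylor's theorem instead gives

$$\Delta_t\le\frac{C\|\delta_t\|}{\tau}+\frac{H(x_t)^\top n_t}{\tau}+\frac{C\|n_t\|^2}{\tau^2},\qquad H(x)=\mathrm DS(F(x)/\tau)^\top\nabla V(x).$$

The map $H$ is $C/\tau$-Lipschitz. Let $c_t=\mathbb E[H(x_t)^\top n_t]$, so that $c_0=0$. Since $x_t$ is determined before $z_t$ is drawn,

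$$c_t=(1-\beta)\,\mathbb E[H(x_t)^\top n_{t-1}]\le(1-\beta)c_{t-1}+C\alpha\sqrt\beta/\tau.$$

Thus $c_t\le C\alpha/(\sqrt\beta\,\tau)\le C\alpha/\beta$, where we used $\beta\le\tau^2$.

In both cases, $\mathbb E[\Delta_t]\le C\big((1-\beta)^t/\tau+\alpha/(\beta\tau)+\eta\big)$. Iterating (11) and using $\sum_t\alpha(1-\beta)^t\le\alpha/\beta$ completes the proof. $\square$

## D Proof of Theorem 5.1

Set $r=T^{-1/6}$, $\nu=r^2\Lambda$, and $\omega=2\pi/N=\Theta(r\Lambda^{7/4})$. Suppose every simple instance with $\|z_t\|\le1$ has expected gap at most $\epsilon=r/\Lambda$.

The proofs of Lemmas 2.2 and 4.1 use only such instances, so both lemmas apply. They give $\tau f(e_1/4)\le8\epsilon$, and hence $\tau=\mathcal O(r/\Lambda)$. They also give $h=\mathcal O(r^2/\Lambda^2)$ and $\beta=\alpha/h=\Omega(r^4\Lambda^3)$. Consequently, for large $T$,

$$\frac1T\le\alpha\le h,\qquad h+r^2+\tau\omega=o(\nu),\qquad\nu\sqrt\Lambda=o(r\omega),\qquad\nu^2\le\beta.\tag{12}$$

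All asymptotic estimates below are uniform over such tunings.

### D.1 Geometry and the Oracle

Let $b_j$, for $j\in\mathbb Z/N\mathbb Z$, be the outward unit normals of the edges, in clockwise order. Put $a_j=Jb_j$, and use the coordinates $A_j(x)=a_j^\top x$ and $B_j(x)=b_j^\top x$. With $\lambda=\sin(\omega/2)$ and $\bar\lambda=\cos(\omega/2)$, edge $j$ has endpoints

$$v_{j-1}=\bar\lambda b_j+\lambda a_j,\qquad v_j=\bar\lambda b_j-\lambda a_j.$$

The wedges

$$W_j=\{x:-A_j(x)\tan(\omega/2)\le B_j(x)<A_j(x)\tan(\omega/2)\}$$

partition the punctured plane. Take $F(x)=Jx$. On $W_j$,

$$\mathrm{Gap}(x)=\max_i\,v_i\times x=\bar\lambda A_j(x)+\lambda|B_j(x)|.\tag{13}$$

The maximum is attained at $v_j$ if $B_j(x)\ge0$, and at $v_{j-1}$ otherwise.

Write $y_t=Jw_t$. By the hypothesis on $f$ and strong convexity of $\|s\|^2/2$, the response to $Jw$ is within $2/\sqrt T=2r^3$ of the projection onto $\mathcal X$ of

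$$-Jw/\tau=\big(A_j(w)b_j-B_j(w)a_j\big)/\tau.$$

If $A_j(w)\ge r/2$ and $|B_j(w)|\le\frac34\omega A_j(w)$, this projection equals

$$\bar\lambda b_j-\mathrm{clip}\big(B_j(w)/\tau\big)\,a_j,\tag{14}$$

where clip truncates to $[-\lambda,\lambda]$. Indeed, without clipping the residual is a positive multiple of $b_j$. With clipping, it tilts from $b_j$ toward the adjacent normal, with slope at most $|B_j(w)|/(A_j(w)-\tau)\le\tan\omega$. It therefore lies in the normal cone of the vertex.

Define the strips $Z_j=\{x:A_j(x)\ge r/2,\ 0\le B_j(x)\le\nu\}$. By (12), $Z_j\subset W_j$. With fair signs $\xi_t$, let

$$z_t=\frac{\nu}{\sqrt\beta}\,\xi_t\,a_j\quad\text{if }x_t\in Z_j,$$

and let $z_t=0$ outside the strips. This instance is simple, and $\|z_t\|\le1$ by (12).

### D.2 Crossing One Wedge

Call a state *regular* if, for some $j$,

$$x\in W_j,\qquad B_j(x)\le-r\omega/4,\qquad\|w-x\|\le3h.$$

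An *epoch* runs from a regular state until the iterate leaves $W_j$. We extend the run beyond time $T$ when needed.

**Lemma D.1.** *Consider an epoch that starts with gap $\rho\ge r$. Outside a failure event of conditional probability at most $T^{-3}$, it ends in a regular state, and the gap is $(1+o(1))\rho$ throughout. If $\rho\le3r$, then the final gap $\rho'$ also satisfies the following.*

1. *Without failure, $\rho'\ge\rho-o(\nu\omega)$.*
2. *With conditional probability at least $1/20$, there is no failure and $\rho'\ge\rho+\nu\omega/800$.*

*Proof.* Restart time at the beginning of the epoch, and put

$$n_t=\nu\sqrt\beta\sum_{i=0}^t(1-\beta)^{t-i}\xi_i\,\mathbf 1\{x_i\in Z_j\},\qquad n_{-1}=0.$$

During the epoch, the vector $\delta_t=w_t-x_t-n_{t-1}b_j$ obeys $\delta_{t+1}=(1-\beta)\delta_t-(x_{t+1}-x_t)$. Hence $\|\delta_t\|\le3h$, and

$$\|w_{t+1}-x_t-n_tb_j\|\le3h.\tag{15}$$

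Declare failure if $|n_t|>3\nu\sqrt\Lambda$ at some step $t<T$ of the epoch. The squared coefficients of $n_t$ sum to at most $\nu^2$. Azuma's inequality bounds the failure probability by $2T\cdot T^{-9/2}\le T^{-3}$.

**Motion.** Assume there is no failure. During the first $\lceil2\rho\omega/\alpha\rceil\le T$ steps, the iterate moves by $\mathcal O(\rho\omega)=o(\rho)$. So $A_j(x_t)$ and the gap are both $(1+o(1))\rho$.

While $x_t\in W_j$, (12) and (15) show that (14) applies to $w_{t+1}$. Thus

$$B_j(x_{t+1})-B_j(x_t)=(1+o(1))\alpha.\tag{16}$$

The wedge has width $(1+o(1))\rho\omega$, and $A_j(x_t)\tan(\omega/2)$ changes by $o(\alpha)$ per step. The iterate therefore leaves through the forward side within the stated number of steps. It overshoots by at most $2\alpha$, so it lands in $W_{j+1}$ with $B_{j+1}=-(1+o(1))\rho\omega/2\le-r\omega/4$.

The last $\Omega(r\omega/\alpha)$ steps have no noise. On these steps, $\|w_{t+1}-x_{t+1}\|\le(1-\beta)\|w_t-x_t\|+2\alpha$. At the end of the epoch,

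$$\|w-x\|\le2h+e^{-\Omega(r\omega/h)}\le3h,$$

because $r\omega/h=\Omega(\Lambda^{15/4})$ and $h\ge1/T$. The final state is regular.

**Losses.** Now let $\rho\le3r$, and put $k_t=\mathrm{clip}(B_j(w_{t+1})/\tau)$. Use the maximizing vertex at $x_t$ as a test point at $x_{t+1}$. By (13) and (14),

$$\mathrm{Gap}(x_{t+1})\ge(1-\alpha)\mathrm{Gap}(x_t)-2\alpha r^3+\alpha g_t,\qquad g_t=\begin{cases}\bar\lambda(\lambda-k_t),&B_j(x_t)\ge0,\\-\bar\lambda(\lambda+k_t),&B_j(x_t)<0.\end{cases}$$

Over the epoch, the terms $\alpha\,\mathrm{Gap}(x_t)$ and $2\alpha r^3$ sum to $\mathcal O(r^2\omega)=o(\nu\omega)$.

When $B_j(x_t)\ge0$, we have $g_t\ge0$. When $B_j(x_t)<0$, the strip has not yet been visited, so $n_t=0$. In that case $g_t\ge-\omega$, and (15) shows that $g_t=0$ unless $B_j(x_t)\ge-\tau\omega-3h$. By (12) and (16), this happens on $o(\nu/\alpha)$ steps. These steps lose $o(\nu\omega)$ in total, which proves claim 1.

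**Gains.** Let $t_0$ be the first time with $B_j(x_{t_0})\ge0$. No noise occurs earlier, so $t_0$ is determined by the starting state. Put $L=\lfloor\nu/(20\alpha)\rfloor$. Without failure, (16) gives $0\le B_j(x_t)\le\nu/9$ for $t_0\le t<t_0+2L$. At these times, $n_t$ equals

$$\tilde n_t=\nu\sqrt\beta\sum_{i=t_0}^t(1-\beta)^{t-i}\xi_i.$$

Since $\beta L\to\infty$, this sum has variance at least $\nu^2/4$ for $t\ge t_0+L$. It is symmetric, and its fourth moment is at most three times its squared variance. The Paley–Zygmund inequality gives

$$\mathbb P(\tilde n_t\le-\nu/4)\ge\frac12\cdot\frac{(3/4)^2}{3}=\frac3{32}.$$

Let $Y\in[0,1]$ be the fraction of times in $[t_0+L,t_0+2L)$ with $\tilde n_t\le-\nu/4$. Since $\mathbb E[Y]\ge3/32$, we have $\mathbb P(Y\ge1/32)\ge1/16$. So with probability at least $1/20$, there is no failure and $Y\ge1/32$.

On this event, (15) gives $B_j(w_{t+1})\le-\nu/8\le-\tau\lambda$ at each time counted by $Y$. At those times $g_t=\sin\omega$, so together they contribute at least $(1-o(1))\nu\omega/640$. Subtracting the losses proves claim 2. $\square$

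### D.3 Completing the Proof

Start from the point $x_0$ of norm $1/2$ on the rear side of $W_0$, with $y_0=Jx_0$. This state is regular. At the boundaries between epochs, consider

$$\Phi=\exp\left(-\frac{800\,(\mathrm{Gap}(x)-r)}{\nu\omega}\right).$$

Set $\Phi$ permanently to zero after a failure, and freeze it if an epoch ends with gap below $r$. For large $T$, we have $\Phi\le T^{-3}$ whenever the gap is at least $2r$. In particular, this holds initially.

If an epoch starts with gap in $[r,3r]$, Lemma D.1 shows that the conditional expectation of the next value of $\Phi$ is at most

$$\Phi\cdot\left(\tfrac{19}{20}e^{o(1)}+\tfrac1{20}e^{-1}\right)\le\Phi.$$

If it starts with gap above $3r$, the next value is at most $T^{-3}$. After $T$ epochs, therefore, $\mathbb E[\Phi]\le(T+1)T^{-3}$.

A frozen value exceeds $1$, so freezing has probability $o(1)$. Failure within $T$ epochs has probability at most $T^{-2}$. Outside these events, time $T$ falls in an epoch that starts with gap at least $r$, and so $\mathrm{Gap}(x_T)\ge r/2$. Hence $\mathbb E[\mathrm{Gap}(x_T)]\ge r/4>\epsilon$ for large $T$, a contradiction. $\square$
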